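# The Exact Download Cost of Cache-Aided Private Information Retrieval with Unknown Per-Message Prefetching and Colluding Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A user retrieves one of $K$ messages from $N$ replicated databases, any $T$ of which may collude. Its cache has size at most a fraction $r$ of the library and is unknown to the databases. We assume that each message is cached separately, through an arbitrary and possibly nonlinear function. Retrieval takes one round, with queries independent of the message contents. We determine the optimal normalized download cost for every $K\ge2$, $N$, $T$ and $r$, with no restriction on how the databases compute their answers. It is the achievable curve that Wei, Banawan and Ulukus found for uncoded caches and $T=1$, with $N$ replaced by $N/T$. The converse evaluates the answers on an array of shifted copies of the messages. It implies that coding within a message gains nothing without collusion. For $1<T<N$, such coding is strictly useful. We find the exact caching ratio at which an uncoded cache first attains the non-private cost $1-r$. This ratio exceeds the coded threshold $T/(N+T)$, and it tends to $1/2$ when $T/\sqrt N\to\infty$.

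## 1 Introduction

Private information retrieval (PIR), due to Chor et al. [1], asks how a user can download one of $K$ messages from $N$ databases without revealing which one it wants. For long messages, Sun and Jafar showed that the least download per desired symbol is $1+\frac1N+\dots+\frac1{N^{K-1}}$ [2]. If any $T$ databases may collude, $N$ is replaced by $N/T$ [3]. Yao, Liu and Kang extended this to arbitrary collusion patterns [4].

Tandon [5] gave the user a cache whose size is a fraction $r$ of the library. When the databases know the cache, the cost falls only by the factor $1-r$. Wei, Banawan and Ulukus [6] showed that a secret cache does better. In their model $T=1$, and the user stores a random fraction $r$ of the bits of each message. They proved an outer (achievability) bound and an inner (converse) bound, each with $K$ line segments. The two agree on the first segment and the last two, and hence everywhere for $K=3$. Elsewhere they differ by at most $1/6$.

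Related work treats partially known caches [7], achievable schemes with caches of random linear combinations [8], and private updating with a cache of linear combinations of each message [9]. Other models give the user whole messages [10], or noisy messages together with a restriction to short queries [11]. To our knowledge, none of these works gives a tight converse for the middle segments of [6].

We determine the whole tradeoff, for every finite $K$, in a model that is wider than that of [6] in three ways:

- The cache may hold any function of each message.
- The cache space may be divided unequally among the messages.
- Any $T$ databases may collude.

We also show that uncoded caches are strictly weaker than coded ones when $1<T<N$.

Our scheme combines the corner points of [6] with the MDS-coded queries of [3]. The main contribution is the converse. It extends the induction of [2, 3, 6] from a single answer to an array of answers that share their inputs. Shifting the inputs to expose fresh symbols is an idea familiar from ZigZag decoding [12]. Our Lemma 3 splits a mutual information in a way that resembles the conservation law for directed information [13]. The result on uncoded caches uses bounded indistinguishability [14] and the Chebyshev argument of Linial and Nisan [15].

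## 2 System Model

Write $[K]=\{1,\dots,K\}$, and let $K\ge2$ and $1\le T\le N$. Throughout,
$$\rho=N/T .$$
The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F^L$, and every database stores all of them. A scheme may choose the finite field $\mathbb F$. Extensions of $\mathbb F_2$ suffice for our schemes, so the messages may be regarded as bit strings. Entropies are measured in symbols of $\mathbb F$.

The user has private randomness $\mathbb H$, independent of the messages and of the demand. In *per-message prefetching*, the cache $Z=(Z_1,\dots,Z_K)$ satisfies
$$H(Z_l\mid W_l,\mathbb H)=0\quad(l\in[K]),\qquad \sum_{l=1}^K H(Z_l\mid\mathbb H)\le KLr. \tag{1}$$
*Uncoded prefetching* is the special case studied in [6]. There $Z_l$ consists of $\lfloor rL\rfloor$ symbols of $W_l$, whose positions are chosen uniformly and independently for each message.

To retrieve $W_k$, the user sends database $n$ a query $Q_n^{[k]}$, which is a function of $\mathbb H$. As in [6], the queries may depend on how the cache was formed but not on the message contents. The answer $A_n^{[k]}$ is a function of $Q_n^{[k]}$ and the messages. Privacy requires
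$$Q_{\mathcal T}^{[k]}\sim Q_{\mathcal T}^{[1]}\qquad\text{for all }k\in[K]\text{ and all }\mathcal T\subseteq[N]\text{ with }|\mathcal T|=T. \tag{2}$$
Reliability requires
$$H(W_k\mid A_{1:N}^{[k]},Z,\mathbb H)\le\epsilon L\qquad\text{for all }k, \tag{3}$$
where $\epsilon\to0$ as $L\to\infty$.

The download is $D=\sum_n H(A_n^{[k]}\mid Q_n^{[k]})$, which by (2) does not depend on $k$. Let $D^*(r)$ be the infimum of the limiting values of $D/L$ under per-message prefetching. Let $D_{\rm u}^*(r)\ge D^*(r)$ be the same quantity under uncoded prefetching. Our upper bounds count transmitted symbols. All results therefore also hold if $D$ is defined as $\sum_nH(A_n^{[k]})$, as in [6].

## 3 Main Results and Discussions

For $s\in\{0,\dots,K-1\}$, define
$$z_s=\binom{K-2}{s-1},\quad v_s=\rho\sum_{t=s+1}^K\binom{K-1}{t-1}(\rho-1)^{t-s-1},\quad d_s=\rho\sum_{t=s+1}^K\binom{K}{t}(\rho-1)^{t-s-1}, \tag{4}$$
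with $z_0=0$ and $0^0=1$. Put
$$r_s=\frac{z_s}{z_s+v_s},\qquad \bar D(r_s)=\frac{d_s}{z_s+v_s}. \tag{5}$$
For $s\ge1$, the ratio
$$\frac{v_s}{z_s}=\rho\,\frac{K-1}{s}\sum_{i=0}^{K-1-s}(\rho-1)^i\prod_{h=1}^i\frac{K-s-h}{s+h}$$
is strictly decreasing in $s$. Hence $0=r_0<r_1<\dots<r_{K-1}=T/(N+T)$. Let $\bar D(r)$ be the piecewise linear function through the points (5) and the point $(1,0)$. Its last segment is $1-r$.

**Theorem 1 (Outer bound).** *With unknown per-message prefetching and $T$ colluding databases, $D^*(r)\le\bar D(r)$ for all $r\in[0,1]$. Linear caches and linear answers suffice.*

Section 4 gives the proof. For $T=1$, the curve $\bar D$ is that of [6, Theorem 1], where it is achieved with uncoded prefetching. Our main result is the matching converse.

**Theorem 2 (Inner bound and optimal tradeoff).** *For all $K\ge2$, $1\le T\le N$ and $r\in[0,1]$, every sequence of schemes satisfying (1)–(3), linear or not, has $\liminf D/L\ge\bar D(r)$. Consequently,*
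$$D^*(r)=\bar D(r).$$

Section 5 gives the proof. It uses the colluding sets only through (2) and the following inequalities. If a random set $\mathcal T\subseteq[N]$ contains each $n$ with probability $1/\rho$, then for all random variables $Y_1,\dots,Y_N,V$,
$$H(Y_{1:N}\mid V)\le\rho\,\mathbb E_{\mathcal T}H(Y_{\mathcal T}\mid V)\le\sum_{n=1}^NH(Y_n\mid V). \tag{6}$$
The first is Shearer's inequality [16], and the second is subadditivity.

**Corollary 1 (No coding gain without collusion).** *If $T=1$, then $D^*(r)=D_{\rm u}^*(r)$ for all $r$. Neither coding within messages nor dividing the cache unequally improves on the scheme of [6].*

**Proof.** Theorem 2 and [6, Theorem 1] give $\bar D\le D^*\le D^*_{\rm u}\le\bar D$. ∎

**Corollary 2 (Arbitrary collusion patterns).** *Let $\mathcal P$ be a family of subsets of $[N]$ that contains all singletons and is closed under taking subsets. Require (2) for the sets $\mathcal T\in\mathcal P$. The optimal cost under per-message prefetching is then $\bar D(r)$, evaluated at*
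$$\rho=\min\Big\{\sum_{\mathcal T\in\mathcal P}\gamma_{\mathcal T}:\ \gamma\ge0,\ \sum_{\mathcal T\ni n}\gamma_{\mathcal T}=1\text{ for all }n\Big\}.$$

**Proof.** In the converse, draw $\mathcal T$ with probability $\gamma_{\mathcal T}/\rho$ for an optimal $\gamma$, so that (6) holds.

For achievability, closure under subsets makes $\rho$ the fractional covering number of $\mathcal P$, the parameter used in [4]. By linear programming duality, there are integers $N_n\ge0$ and $T'\ge1$ with $\sum_nN_n=\rho T'$ and $\sum_{n\in\mathcal T}N_n\le T'$ for all $\mathcal T\in\mathcal P$. Let database $n$ simulate $N_n$ databases, and apply Theorem 1 with parameters $(\rho T',T')$. ∎

Corollary 1 fails when $1<T<N$. Call two random subsets $S_0,S_1\subseteq[N]$ *$T$-wise indistinguishable* if $S_0\cap\mathcal T\sim S_1\cap\mathcal T$ whenever $|\mathcal T|=T$. Define
$$r_{\rm u}=\min\ \max\{\Pr(S_0\ne\emptyset),\ \Pr(S_1=\emptyset)\}, \tag{7}$$
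where the minimum is over all such pairs. This is a finite linear program that depends only on $N$ and $T$.

**Theorem 3 (Threshold for uncoded prefetching).** *Let $K,N\ge2$. Then $D^*_{\rm u}(r)=1-r$ if and only if $r\ge r_{\rm u}$. Moreover,*
$$\frac12\Big(1-\frac1{\cosh(2T/\sqrt N)}\Big)\le r_{\rm u}\le\frac12, \tag{8}$$
*and $r_{\rm u}>T/(N+T)$ whenever $1<T<N$.*

Section 7 gives the proof. When $\sqrt N\ll T\ll N$, a coded cache makes privacy free at a vanishing caching ratio, whereas an uncoded cache must hold almost half of the library.

The per-message assumption in Theorem 2 cannot be dropped. Take $N=T=1$ and $K=4$, and cache $\sum_l h_lW_l$ for a secret uniform vector $h\in\mathbb F_2^4$. As in the two-database scheme of [1], the user requests the same sum with $h_k$ flipped. This costs at most $1$ at $r=1/4$, while $\bar D(1/4)=3/2$.

## 4 Achievability Proof

### 4.1 Motivating Example: $K=3$, $N=3$, $T=2$

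Take $s=1$ and $L=19$. The user applies an independent, secret, uniformly random invertible matrix to each message and caches 4 of the resulting symbols.

Suppose $W_1$ is desired, and call its uncached symbols $a_1,\dots,a_{15}$. Encode the 4 cached symbols of $W_2$ into $b_1,\dots,b_6$ with a $(6,4)$ MDS code. Encode 6 uncached symbols of $W_2$ into $b_7,\dots,b_{15}$ with a $(9,6)$ MDS code. Form $c_1,\dots,c_{15}$ from $W_3$ using the same two codes.

| DB1 | DB2 | DB3 |
|---|---|---|
| $a_1+b_1,\ a_2+b_2$ | $a_3+b_3,\ a_4+b_4$ | $a_5+b_5,\ a_6+b_6$ |
| $a_7+c_1,\ a_8+c_2$ | $a_9+c_3,\ a_{10}+c_4$ | $a_{11}+c_5,\ a_{12}+c_6$ |
| $b_7+c_7,\ b_8+c_8$ | $b_9+c_9,\ b_{10}+c_{10}$ | $b_{11}+c_{11},\ b_{12}+c_{12}$ |
| $a_{13}+b_{13}+c_{13}$ | $a_{14}+b_{14}+c_{14}$ | $a_{15}+b_{15}+c_{15}$ |

The cache removes the interference in the first two rows. The third row determines the interference in the fourth. Any two databases see 10 uniformly random, linearly independent combinations of each message, whatever the demand. This achieves cost $21/19$ at $r=4/19$.

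### 4.2 Scheme for the Corner Points

Fix $s$. Put $y_s=0$ and $y_t=(N-T)^{t-s-1}T^{K-t}$ for $s<t\le K$. Then
$$T(y_t+y_{t+1})=Ny_t\qquad(s<t<K). \tag{9}$$
Let $\Lambda=T^{K-s}$ and $L=\Lambda(z_s+v_s)$.

1. *Prefetching.* Draw independent uniform invertible $L\times L$ matrices $G_1,\dots,G_K$. Cache the first $\Lambda z_s$ symbols of each $G_lW_l$.
2. *Interference.* Let $k$ be the demand. For each $\mathcal U\subseteq[K]\setminus\{k\}$ of size $t\ge s$, fix a generator matrix of an MDS code of length $N(y_t+y_{t+1})$ and dimension $T(y_t+y_{t+1})$. Such codes exist when $\mathbb F$ is large enough. For each $l\in\mathcal U$, use this matrix to encode previously unused symbols of $G_lW_l$. Take cached symbols if $t=s$ and uncached symbols if $t>s$. Let $C_{\mathcal U}$ be the sum of these $t$ codewords.
3. *Undesired sums.* Download the first $Ny_t$ coordinates of $C_{\mathcal U}$, taking $y_t$ from each database.
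4. *Desired sums.* Add a new uncached symbol of $G_kW_k$ to each of the other $Ny_{t+1}$ coordinates. Download $y_{t+1}$ of these sums from each database.

Each undesired message supplies $\binom{K-2}{s-1}Ty_{s+1}=\Lambda z_s$ cached symbols and $N\sum_t\binom{K-2}{t-1}y_t\le\Lambda v_s$ uncached symbols. So there are enough symbols of both kinds.

**Decodability.** If $|\mathcal U|=s$, the user computes $C_{\mathcal U}$ from its cache. If $|\mathcal U|>s$, step 3 determines $C_{\mathcal U}$, by (9) and the MDS property. Step 4 then yields $N\sum_t\binom{K-1}{t-1}y_t=\Lambda v_s$ symbols, which is the whole uncached part of $G_kW_k$.

**Privacy.** Whatever the demand, each database returns $y_t$ sums for each set of $t>s$ messages. List these sums in a fixed order of the sets. The coefficient vectors that $T$ given databases see for $W_l$ form a matrix $M_lG_l$. Here $M_l$ is deterministic, and its size does not depend on $k$.

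The matrix $M_l$ has full row rank. For $l=k$, this is because distinct symbols are used. For $l\ne k$, the databases see exactly as many coordinates of each MDS codeword as its dimension, and different codewords encode disjoint sets of symbols. Thus the matrices $M_lG_l$ are independent and uniform among matrices of full row rank, which gives (2).

**Download cost.** The user downloads $N\sum_t\binom Kty_t=\Lambda d_s$ symbols, so the scheme achieves (5).

### 4.3 Non-Corner Points

Caching everything achieves $(1,0)$. For a ratio between two corners, split each message into two parts and run the two corner schemes on them with independent randomness. This proves Theorem 1.

## 5 Converse Proof

Fix a scheme, and let $\mu_l=H(Z_l\mid\mathbb H)/L$. The average of the $\mu_l$ is at most $r$. By (3), $D\ge L(1-\mu_k-\epsilon)$ for every $k$. Averaging over $k$ settles the last segment of $\bar D$.

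Now fix $m\in\{1,\dots,K-1\}$. We prove that the line through the corners $r_{m-1}$ and $r_m$ is a lower bound.

### 5.1 An Array of Answers

Let $M$ be a positive integer and $\Omega=\{1,\dots,M\}^{m\times K}$. Let $e_{i,l}$, for $i\in[m]$ and $l\in[K]$, be the unit vectors of $\mathbb Z^{m\times K}$. For each $l$ and each $u\in\{0,\dots,M\}^{m\times K}$, take an independent copy $W_l(u)$ of $W_l$. Write $\mathbf W_l$ for the collection of all copies of $W_l$. There are $\omega|\Omega|$ of them, where $\omega=(1+1/M)^{mK}$.

A *cell* is a pair $c=(i,u)\in[m]\times\Omega$, and $i$ is its *row*. The *address* of message $l$ in this cell is
$$\kappa_l(c)=u-e_{i,l}.$$
For any function $f$ of the $K$ messages, put
$$X_c=f\big(W_1(\kappa_1(c)),\dots,W_K(\kappa_K(c))\big).$$
For $\mathcal R\subseteq[K]$ and $0\le i\le m$, define
$$\Phi_i(\mathcal R;f)=H\big((X_c)_{c\text{ in rows }1,\dots,i}\ \big|\ \mathbf W_{\mathcal R^c}\big). \tag{10}$$
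Any $i$ rows give the same value, because permuting the rows of the index matrices preserves $\Omega$ and only relabels the copies.

Order $\mathbb Z^{m\times K}$ lexicographically. Coordinate $(i,l)$ is more significant than $(i',l')$ if $i>i'$, or if $i=i'$ and $l>l'$. This order is invariant under translation. For $k\in\mathcal R$, define
$$P_k(c)=\{c':\kappa_k(c')<\kappa_k(c)\},\qquad B_{k,i}(\mathcal R;f)=\sum_{c\text{ in row }i}H\big(X_c\mid X_{P_k(c)},\mathbf W_{\mathcal R^c}\big). \tag{11}$$
No cell of $P_k(c)$ uses the copy of $W_k$ that $c$ uses.

The queries $Q_{\mathcal T}$ determine the function $f_{\mathcal T}$ that maps the messages to $A_{\mathcal T}$. Define
$$\Phi_i(\mathcal R)=\frac{\mathbb E\,\Phi_i(\mathcal R;f_{\mathcal T})}{L|\Omega|},\qquad B_{k,i}(\mathcal R)=\frac{\mathbb E\,B_{k,i}(\mathcal R;f_{\mathcal T})}{L|\Omega|}.$$
The expectation is over the queries and a uniformly random $T$-set $\mathcal T$. By (2), these numbers do not depend on the demand for which the queries are generated.

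### 5.2 Three Lemmas

The first lemma bounds $B_{k,i}$ from below. It is the only one that uses the cache or decodability.

**Lemma 1 (Interference lower bound).** *For $k\in\mathcal R$ and $i\in[m]$,*
$$\rho B_{k,i}(\mathcal R)\ge1-\mu_k-\epsilon, \tag{12}$$
$$\rho\sum_{i=1}^mB_{k,i}(\mathcal R)\ge m(1-\mu_k-\epsilon)+\Phi_m(\mathcal R\setminus\{k\})-\omega\sum_{l\in\mathcal R\setminus\{k\}}\mu_l. \tag{13}$$

**Proof.** Use the queries for demand $k$, and fix the value of $\mathbb H$. Let $X_c$ be the array formed from all $N$ answers, and let $X_c^{\mathcal T}$ be its part from $\mathcal T$. Apply the caching functions to every copy of every message, and call the result $\mathbf Z$. Put $V_c=(X_{P_k(c)},\mathbf W_{\mathcal R^c},\mathbf Z)$. Adding conditioning and applying (6) gives
$$\rho\,\mathbb E_{\mathcal T}H\big(X_c^{\mathcal T}\mid X^{\mathcal T}_{P_k(c)},\mathbf W_{\mathcal R^c}\big)\ge H(X_c\mid V_c)=I(X_c;\mathbf W_k\mid V_c)+H(X_c\mid V_c,\mathbf W_k). \tag{14}$$

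Let $W=W_k(\kappa_k(c))$. This copy enters $V_c$ only through its own cache. On average over $\mathbb H$, we therefore have $H(W\mid V_c)=L(1-\mu_k)$. The $K$ inputs of $c$ are distributed as the original messages, and their caches belong to $\mathbf Z$. By (3), the average of $H(W\mid X_c,V_c)$ is at most $\epsilon L$. The mutual information in (14) is thus at least $L(1-\mu_k-\epsilon)$ on average. Summing over one row proves (12).

For (13), list all cells in nondecreasing order of $\kappa_k$. Every cell of $P_k(c)$ precedes $c$. By the chain rule, for each $\mathcal T$,
$$\begin{aligned}\sum_cH(X_c\mid V_c,\mathbf W_k)&\ge H\big((X_c)_c\mid\mathbf W_{\mathcal R^c},\mathbf W_k,\mathbf Z\big)\\&\ge\Phi_m(\mathcal R\setminus\{k\};f_{\mathcal T})-H(\mathbf Z\mid\mathbf W_{\mathcal R^c},\mathbf W_k).\end{aligned}$$
The last entropy has average $\omega|\Omega|L\sum_{l\in\mathcal R\setminus\{k\}}\mu_l$. Summing (14) over all cells and averaging proves (13). ∎

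The gain over the single-answer argument is visible in (13). The desired message is counted $m$ times, while each undesired cache is charged essentially once. The next two lemmas bound $B_{k,i}$ from above, and they hold for every function $f$.

**Lemma 2 (Induction lemma).** *If $k=\min\mathcal R$, then for every $f$ and $i\in[m]$,*
$$B_{k,i}(\mathcal R;f)\le\Phi_i(\mathcal R;f)-\Phi_{i-1}(\mathcal R\setminus\{k\};f). \tag{15}$$

**Proof.** Condition on $\mathbf W_{\mathcal R^c}$ throughout. The *level* of an address is its restriction to the coordinates $(i',l)$ with $i'\ge i$. Order the levels lexicographically as before. A smaller level implies a smaller address.

List the cells of rows $1,\dots,i$ by the level of $\kappa_k$. Within a level $\lambda$, first list the cells of row $i$ in increasing order of $\kappa_k$. Then list the remaining cells as one block $\mathcal G_\lambda$. Expand $\Phi_i(\mathcal R;f)$ by the chain rule in this order.

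All predecessors of a cell $c$ of row $i$ lie in $P_k(c)$. The cells of row $i$ therefore contribute at least $B_{k,i}(\mathcal R;f)$.

The cells of $\mathcal G_\lambda$ use only addresses of level $\lambda$. For $l\in\mathcal R\setminus\{k\}$, the predecessors of $\mathcal G_\lambda$ use only copies of $W_l$ at levels below $\lambda$. This is immediate for predecessors in rows below $i$. For a predecessor $c$ in row $i$, we have
$$\kappa_l(c)=\kappa_k(c)-(e_{i,l}-e_{i,k}),$$
and this has a strictly smaller level than $\kappa_k(c)$ because $l>k$.

Given $\mathbf W_k$, the block $X_{\mathcal G_\lambda}$ is therefore independent of its predecessors. So the blocks contribute at least
$$\sum_\lambda H(X_{\mathcal G_\lambda}\mid\mathbf W_k)\ge\Phi_{i-1}(\mathcal R\setminus\{k\};f).\qquad∎$$

Lemma 2 treats one demand at a time. The next lemma couples all the demands in $\mathcal R$.

**Lemma 3 (Sweeping lemma).** *For every $f$ and every nonempty $\mathcal R$,*
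$$\sum_{k\in\mathcal R}\sum_{i=1}^mB_{k,i}(\mathcal R;f)\le(|\mathcal R|-m+1)\,\Phi_m(\mathcal R;f)+2\sum_{i=1}^{m-1}\Phi_i(\mathcal R;f). \tag{16}$$

**Proof.** Condition on $\mathbf W_{\mathcal R^c}$ throughout, and omit the arguments $(\mathcal R;f)$. A *$k$-column* is a maximal set $\mathcal C$ of cells with the same $\kappa_k$. It has at most one cell in each row, and its cells share one set $P_k(\mathcal C)$. Let $\mathcal C^{\le i}$ and $\mathcal C^{>i}$ be its parts in the rows at most $i$ and above $i$. Put
$$J_{k,i}=\sum_{k\text{-columns }\mathcal C}I\big(X_{\mathcal C^{\le i}};X_{\mathcal C^{>i}}\mid X_{P_k(\mathcal C)}\big).$$

The chain rule gives $\Phi_m=\sum_{\mathcal C}H(X_{\mathcal C}\mid X_{P_k(\mathcal C)})$. Within a column, writing $\mathcal C^{i+1}$ for its possibly empty part in row $i+1$,
$$\sum_{c\in\mathcal C}H(X_c\mid X_{P_k(\mathcal C)})-H(X_{\mathcal C}\mid X_{P_k(\mathcal C)})=\sum_{i=1}^{m-1}I\big(X_{\mathcal C^{\le i}};X_{\mathcal C^{i+1}}\mid X_{P_k(\mathcal C)}\big).$$
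Summing over the columns yields
$$\sum_{i=1}^mB_{k,i}\le\Phi_m+\sum_{i=1}^{m-1}J_{k,i}. \tag{17}$$
It now suffices to prove, for each $1\le i<m$, that
$$\sum_{k\in\mathcal R}J_{k,i}\le\Phi_i+\Phi_{m-i}-\Phi_m. \tag{18}$$
Indeed, summing (17) over $k$ and inserting (18) gives (16).

Fix $i$. Call a cell *upper* if its row exceeds $i$, and *lower* otherwise. For a total order $\sigma$ of all the cells, let
$$U(\sigma)=\sum_{c\text{ upper}}H\big(X_c\mid X_{c'}:c'\text{ precedes }c\text{ in }\sigma\big).$$
For every $\sigma$,
$$H(X_{\rm upper}\mid X_{\rm lower})\le U(\sigma)\le H(X_{\rm upper}). \tag{19}$$
This interval has length $I(X_{\rm upper};X_{\rm lower})=\Phi_i+\Phi_{m-i}-\Phi_m$.

Let $\sigma_k^-$ and $\sigma_k^+$ sort the cells by increasing $\kappa_k$. Ties are broken by increasing row in $\sigma_k^-$ and by decreasing row in $\sigma_k^+$. Then
$$U(\sigma_k^+)-U(\sigma_k^-)=J_{k,i}. \tag{20}$$

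We claim that $U(\sigma_k^+)\le U(\sigma_l^-)$ whenever $k<l$. Let $c$ be an upper cell in row $h$, and let $c'$ be a lower cell in row $h'<h$. Then
$$\kappa_l(c)-\kappa_l(c')=\kappa_k(c)-\kappa_k(c')-\big(e_{h,l}-e_{h,k}-e_{h',l}+e_{h',k}\big).$$
The vector in parentheses is positive, since its most significant nonzero coordinate is $(h,l)$. So if $c$ precedes $c'$ in $\sigma_k^+$, it also precedes $c'$ in $\sigma_l^-$.

Transform $\sigma_k^+$ into $\sigma_l^-$ by adjacent swaps, exchanging only pairs on which the two orders disagree. Swapping two lower cells changes no term of $U$. Swapping two upper cells leaves $U$ unchanged, by the chain rule. By the previous paragraph, every other swap moves an upper cell ahead of a lower cell. Such a swap removes a conditioning variable from one term, so it cannot decrease $U$. This proves the claim.

The intervals $[U(\sigma_k^-),U(\sigma_k^+)]$, for $k\in\mathcal R$, thus have disjoint interiors and lie inside the interval (19). Adding their lengths (20) proves (18). ∎

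### 5.3 Combining the Bounds

Let $\phi_{j,i}$ be the average of $\Phi_i(\mathcal R)$ over the sets $\mathcal R$ of size $j$. Write
$$p_j=\phi_{j,m},\qquad q_j=\sum_{i=1}^{m-1}\phi_{j,i},$$
$$d=D/L,\qquad v=1-r-\epsilon,\qquad z=\omega r,\qquad g_j=mv-(j-1)z.$$

**Lemma 4.** *The following inequalities hold, with $m<j\le K$ in (22) and (23):*
$$\rho p_m\ge mv, \tag{21}$$
$$\rho\,(p_j+q_j-q_{j-1})\ge g_j+p_{j-1}, \tag{22}$$
$$\rho\,\frac{(j-m+1)p_j+2q_j}{j}\ge g_j+p_{j-1}, \tag{23}$$
$$\rho p_K\le md,\qquad\rho q_K\le\binom m2d. \tag{24}$$

**Proof.** Definition (10) does not involve an order of the messages, and Lemmas 1 and 2 hold for any such order. Given $k\in\mathcal R$, we may therefore define (11) using an order in which $k$ comes first. Thus the right side of (15) may replace $B_{k,i}$ in (12) and (13), for every $k\in\mathcal R$.

Average the resulting inequalities over $\mathcal R$ and $k\in\mathcal R$. From (12) we get $\rho(\phi_{j,i}-\phi_{j-1,i-1})\ge v$ for all $j\in[K]$ and $i\in[m]$. Summing over $j=i=1,\dots,m$ gives (21). From (13) we get (22).

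For (23), use the natural order of the messages. Sum (13) over $k\in\mathcal R$, apply (16), and average over $\mathcal R$.

Finally, $\Phi_i([K];f)\le i|\Omega|H(f(W_1,\dots,W_K))$. With the second inequality of (6), this gives $\rho\phi_{K,i}\le id$, and hence (24). ∎

To eliminate $p_j$ and $q_j$, set $a_m=1$ and $b_m=0$. For $m<j\le K$, define
$$\beta_j=\rho a_{j-1}-b_{j-1},\qquad a_j=b_{j-1}+\frac{j-m+1}{j}\beta_j,\qquad b_j=b_{j-1}+\frac2j\beta_j. \tag{25}$$
Since $\rho\ge1$ and $j-m+1\ge2$, induction gives $\beta_j\ge0$, $a_j\ge b_j\ge0$ and $a_j>0$.

Add (22) with weight $b_{j-1}/\rho$ to (23) with weight $\beta_j/\rho$. The result is
$$a_jp_j+b_jq_j\ge a_{j-1}p_{j-1}+b_{j-1}q_{j-1}+a_{j-1}g_j.$$
Summing over $j$ and using (21) and (24), we obtain
$$\Big(ma_K+\binom m2b_K\Big)d\ \ge\ mv+\rho\sum_{j=m+1}^Ka_{j-1}\big(mv-(j-1)z\big). \tag{26}$$
The coefficients depend only on $K$, $\rho$ and $m$. The next lemma identifies this bound without solving the recursion (25).

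**Lemma 5.** *For $s\in\{m-1,m\}$, the triple $(d,v,z)=(d_s,v_s,z_s)$ satisfies (26) with equality.*

**Proof.** It suffices to find numbers $\phi_{j,i}$ for which (21)–(24) are all equalities. Let $x_t=(\rho-1)^{t-s-1}$ for $t>s$, and let $x_t=0$ otherwise. Take
$$\phi_{j,i}=\sum_{\mathcal S\subseteq[K]}x_{|\mathcal S|}\min\{|\mathcal S\cap[j]|,\,i\}.$$
By (4), $\rho\sum_{\mathcal S}x_{|\mathcal S|}=d_s$, and $\rho\sum_{\mathcal S\ni l}x_{|\mathcal S|}=v_s$ for every $l$. The second identity gives equality in (21). Every set with nonzero weight has size at least $s+1\ge m$, so the first gives equality in (24).

Fix $j$, write $t=|\mathcal S\cap[j]|$, and put
$$E_j=m\sum_{\mathcal S\ni j}x_{|\mathcal S|}+\sum_{\mathcal S\not\ni j}x_{|\mathcal S|}\min\{t,m\}.$$
Comparing the terms for each $\mathcal S$ shows that
$$p_j+q_j-q_{j-1}=\sum_{i=1}^m(\phi_{j,i}-\phi_{j-1,i-1})=E_j.$$
Next, checking the cases $t\ge m$ and $t<m$ gives
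$$(j-m+1)\min\{t,m\}+2\sum_{i=1}^{m-1}\min\{t,i\}=tm+(j-t)\min\{t,m\}.$$
Among the sets with given $|\mathcal S|$ and $t$, a fraction $t/j$ contains $j$. Hence the left sides of (22) and (23) both equal $\rho E_j$.

Finally, pair each $\mathcal U\subseteq[K]\setminus\{j\}$ with $\mathcal U\cup\{j\}$. This gives
$$\rho E_j-p_{j-1}=mv_s+\sum_{\mathcal U}\big((\rho-1)x_{|\mathcal U|}-x_{|\mathcal U|+1}\big)\min\{|\mathcal U\cap[j-1]|,m\}.$$
The coefficient in parentheses is $-1$ if $|\mathcal U|=s$ and $0$ otherwise. Since $s\le m$, the sum equals
$$-\sum_{|\mathcal U|=s}|\mathcal U\cap[j-1]|=-(j-1)z_s.$$
So (22) and (23) are equalities as well. ∎

In (26), let $M\to\infty$ and then $L\to\infty$, so that $z\to r$ and $v\to1-r$. This bounds $\liminf D/L$ from below by an affine function of $r$. Dividing the equalities of Lemma 5 by $z_s+v_s$ shows that this function equals $\bar D$ at $r_{m-1}$ and at $r_m$. It therefore equals $\bar D$ on $[r_{m-1},r_m]$. Taking $m=1,\dots,K-1$ completes the proof of Theorem 2.

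## 6 Further Examples

### 6.1 $K=4$, $N=3$, $T=2$

The optimal curve has the corners
$$\Big(0,\frac{65}{27}\Big),\quad\Big(\frac8{65},\frac{99}{65}\Big),\quad\Big(\frac8{29},\frac{27}{29}\Big),\quad\Big(\frac25,\frac35\Big),\quad(1,0).$$
For $m=2$, the recursion (25) gives $(a_3,b_3)=(1,1)$ and $(a_4,b_4)=(11/8,5/4)$. The bound (26) becomes $8D^*(r)\ge16-31r$, which is the second segment.

### 6.2 $K=4$ and $K=5$, with $N=2T$

For $m=2$, the pairs $(a_j,b_j)$ for $j=3,4,5$ are $(4/3,4/3)$, $(7/3,2)$ and $(62/15,46/15)$. Hence
$$10D^*(r)\ge17-35r\quad(K=4),\qquad17D^*(r)\ge31-77r\quad(K=5).$$
For $K=4$ and $r=1/7$, the optimal cost is $6/5$. The inner bound of [6], which covers $T=1$ and uncoded caches, gives $8/7$ at this point.

## 7 The Gap Between Coded and Uncoded Prefetching

This section proves Theorem 3. The linear program (7) has a rational optimal pair. By averaging, we may take both distributions to be invariant under permutations of $[N]$. For any $r\ge r_{\rm u}$, mixing both with the same amount of mass on $\emptyset$ gives an invariant, $T$-wise indistinguishable pair with
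$$\Pr(S_1=\emptyset)=r,\qquad\Pr(S_0\ne\emptyset)\le r. \tag{27}$$

**Achievability.** It suffices to treat rational $r\ge r_{\rm u}$, since the user can ignore a random part of its cache. Take $L$ divisible by the denominators of all the probabilities of the pair in (27). The user labels every symbol position with a subset of $[N]$.

- In the desired message, the labels have exactly the frequencies of $S_1$, and the empty labels occupy the cached positions.
- In every other message, the labels have exactly the frequencies of $S_0$, and all nonempty labels occupy cached positions.

Subject to these rules, the labelings are uniform and independent. Database $n$ returns $\lceil(1-r)L/N+\sqrt L\rceil$ uniformly random linear combinations of all symbols whose label contains $n$.

The cached positions are uniform, so each labeling is uniform among those with its frequencies. After intersecting the labels with a $T$-set $\mathcal T$, the frequencies are the same for desired and undesired messages. This gives (2).

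The user cancels all undesired symbols using its cache. Decoding fails only if some nonzero vector on the uncached positions of the desired message is annihilated by every combination. Let $\mathcal N$ be the union of the labels on the support of such a vector. A given vector is annihilated with probability at most $|\mathbb F|^{-|\mathcal N|((1-r)L/N+\sqrt L)}$.

By invariance, at most $(1-r)L|\mathcal N|/N$ positions have a nonempty label contained in $\mathcal N$. A union bound over $\mathcal N$ and the vectors bounds the failure probability by $2^N|\mathbb F|^{-\sqrt L}$. Hence $D_{\rm u}^*(r)=1-r$.

**Converse.** Suppose that $D_{\rm u}^*(r)=1-r$. For any $\eta>0$, take a scheme with $D\le(1-r+\eta)L$ and $\epsilon\le\eta$. For $\mathcal Y\subseteq[L]$, let $W_1[\mathcal Y]$ denote the symbols of $W_1$ at the positions in $\mathcal Y$. For a fixed query to database $n$, define
$$h_n(\mathcal Y)=H(A_n\mid W_1[\mathcal Y],W_{2:K}).$$
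Let $\mathcal Y_n$ minimize $|\mathcal Y|+\eta^{-1/2}h_n(\mathcal Y)$, with a fixed rule for ties. It depends only on the query to database $n$.

Comparison with $\mathcal Y=[L]$ gives $h_n(\mathcal Y_n)\le\sqrt\eta L$. Let $\mathcal Z$ be the set of cached positions of $W_1$. Comparison with $\mathcal Y_n\cap\mathcal Z$ gives
$$\begin{aligned}\sqrt\eta\,|\mathcal Y_n\setminus\mathcal Z|&\le I\big(A_n;W_1[\mathcal Y_n\setminus\mathcal Z]\mid W_1[\mathcal Y_n\cap\mathcal Z],W_{2:K}\big)\\&\le I\big(A_n;W_1[\mathcal Y_n\setminus\mathcal Z]\mid W_1[\mathcal Z],W_{2:K}\big)\le h_n(\mathcal Z).\end{aligned} \tag{28}$$
The second step uses the independence of the symbols. Put $\mathcal Y^*=\bigcup_n\mathcal Y_n$.

Under demand 2, (3) gives $H(A_{1:N}\mid W_2,Z,\mathbb H)\le D-(1-r-\eta)L\le2\eta L$. Thus $\mathbb E\,h_n(\mathcal Z)\le2\eta L$, and (28) yields
$$\mathbb E|\mathcal Y^*|\le(r+2N\sqrt\eta)L.$$
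Under demand 1, (3) gives
$$(1-r)L-\mathbb E|\mathcal Y^*|\le H\big(W_1\mid W_1[\mathcal Y^*],W_{2:K},Z,\mathbb H\big)\le\sum_n\mathbb E\,h_n(\mathcal Y_n)+\eta L\le(N\sqrt\eta+\eta)L.$$

Choose a uniform position $i\in[L]$. Let $S_0$ and $S_1$ be the set $\{n:i\in\mathcal Y_n\}$ under demands 2 and 1, respectively. By (2), they are $T$-wise indistinguishable. The last two displays show that $r_{\rm u}\le r+2N\sqrt\eta+\eta$. Letting $\eta\to0$ gives $r\ge r_{\rm u}$.

**Bounds on $r_{\rm u}$.** Taking $S_0=S_1$, empty with probability $1/2$, gives $r_{\rm u}\le1/2$.

For the lower bound we follow [15]. Let $C_T$ be the Chebyshev polynomial of degree $T$, and put
$$\Theta=C_T\Big(\frac{N+1}{N-1}\Big),\qquad\pi(x)=\frac{\Theta-C_T\big(\frac{N+1-2x}{N-1}\big)}{\Theta+1}.$$
Then $\pi(0)=0$, and $\frac{\Theta-1}{\Theta+1}\le\pi(x)\le1$ for $1\le x\le N$. Since $\pi$ has degree $T$, the value of $\mathbb E\,\pi(|S|)$ depends only on the $T$-wise marginals of $S$. For an optimal pair,
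$$r_{\rm u}\ge\mathbb E\,\pi(|S_0|)=\mathbb E\,\pi(|S_1|)\ge\frac{\Theta-1}{\Theta+1}(1-r_{\rm u}).$$
So $r_{\rm u}\ge\frac12(1-1/\Theta)$. This proves (8), because
$$\Theta=\cosh\Big(T\ln\frac{\sqrt N+1}{\sqrt N-1}\Big)\ge\cosh(2T/\sqrt N).$$

Finally, let $1<T<N$, and take the pair (27) with $r=r_{\rm u}$. For any $T$-set $\mathcal T$, invariance gives
$$(1-r_{\rm u})\frac TN\le\Pr(S_1\cap\mathcal T\ne\emptyset)=\Pr(S_0\cap\mathcal T\ne\emptyset)\le\Pr(S_0\ne\emptyset)\le r_{\rm u}.$$
Hence $r_{\rm u}\ge T/(N+T)$. Suppose that equality holds, so that every step above is tight. Since $T<N$, the first step forces $|S_1|\le1$ almost surely. The other steps force $S_0$ to be nonempty with positive probability, and to meet every $T$-set whenever it is nonempty. It then has at least two elements. By invariance,
$$\Pr(\{1,2\}\subseteq S_0)>0=\Pr(\{1,2\}\subseteq S_1),$$
which contradicts $T$-wise indistinguishability for $T\ge2$. This completes the proof of Theorem 3. ∎

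For example, let $N=3$ and $T=2$. Then $\Theta=7$, so $r_{\rm u}\ge3/7$. This value is attained when $S_0$ puts mass $1/7$ on each two-element set, $S_1$ puts mass $1/7$ on each set of odd size, and both are empty otherwise. The uncoded threshold is therefore $3/7$, while the coded threshold is $2/5$.

## 8 Conclusion

We determined the optimal download cost of one-round PIR with a secret per-message cache and content-independent queries. The result covers every number of messages, every caching ratio and every collusion pattern. The converse allows nonlinear caches and answers, and a linear scheme meets it. Without collusion, uncoded prefetching is optimal in this class. For $1<T<N$ it is not, and we located the exact ratio at which it reaches the cost $1-r$.

Two questions are not settled here. One is the uncoded tradeoff below that ratio when $1<T<N$. The other is the optimal cost over all schemes when the cache may mix different messages.

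## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar. The capacity of private information retrieval. arXiv:1602.09134.

[3] H. Sun and S. A. Jafar. The capacity of robust private information retrieval with colluding databases. arXiv:1605.00635.

[4] X. Yao, N. Liu and W. Kang. The capacity of private information retrieval under arbitrary collusion patterns for replicated databases. *IEEE Trans. Inf. Theory*, 2021.

[5] R. Tandon. The capacity of cache aided private information retrieval. arXiv:1706.07035.

[6] Y.-P. Wei, K. Banawan and S. Ulukus. Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching. arXiv:1709.01056.

[7] Y.-P. Wei, K. Banawan and S. Ulukus. Cache-aided private information retrieval with partially known uncoded prefetching: Fundamental limits. arXiv:1712.07021.

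[8] H. Seo, H. Lee and W. Choi. Fundamental limits of private information retrieval with unknown cache prefetching. *IEEE Trans. Commun.*, 2021.

[9] B. Stark, A. Arafa and K. Banawan. Towards characterizing the download cost of cache-aided private updating. *Entropy*, 27:828, 2025.

[10] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb and A. Sprintson. Private information retrieval with side information. arXiv:1709.00112.

[11] H. ZivariFard and R. A. Chou. Private information retrieval with private noisy side information. arXiv:2308.12374.

[12] S. Gollakota and D. Katabi. ZigZag decoding: Combating hidden terminals in wireless networks. *ACM SIGCOMM*, 2008.

[13] J. L. Massey and P. C. Massey. Conservation of mutual and directed information. *IEEE ISIT*, 2005.

[14] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

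[15] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[16] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.
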